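# Affine Equivariant High Breakdown Estimation in Polynomial Time Without Moments or Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olive and Hawkins obtained high breakdown $\sqrt n$ consistent estimators in polynomial time, but without full equivariance or a quantitative bias bound. This paper gives one deterministic, affine equivariant estimator of location and dispersion in $p$ dimensions whose cost in real arithmetic is a fixed power of $n$. The clean data may be normal vectors subjected to arbitrarily dependent shifts and rescalings, under a tightness condition and a small ball condition. This class includes heavy tailed, skewed, mixture and regression models.

With high probability, the bias is bounded by a constant when any fixed fraction of the cases below $1/3$, $7/15$ or $1/2$ is replaced, provided that $n$ exceeds a constant times $p^2\log p$, $p^4\log p$ or $p^6\log p$, respectively. The constants depend only on the fraction and on the two conditions. In the last range the breakdown value is, with high probability, the largest possible. At elliptical distributions the estimator inherits $\sqrt n$ consistency from an equivariant pilot estimator. The constants and the power of $n$ are far too large for practical use.

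**KEY WORDS:** breakdown value, Christoffel function, multivariate location and dispersion, robust regression, semidefinite programming.

## 1 INTRODUCTION

In the *multivariate location and dispersion* problem, cases $x_1,\dots,x_n\in\mathbb R^p$ are used to estimate a center $\mu$ and a positive definite matrix $\Sigma$. Throughout, $n>p\ge2$. An estimator $(T,C)$ is *affine equivariant* if each nonsingular map $x\mapsto Lx+m$ of the data changes it to $(LT+m,LCL^T)$.

The *breakdown value* at a data set is the smallest fraction of cases whose replacement can make $|T|$, $\|C\|$ or $\|C^{-1}\|$ arbitrarily large. Data are in *general position* if no hyperplane contains more than $p$ cases. At such data, the breakdown value of an affine equivariant estimator is at most
$$\lfloor (n-p+1)/2\rfloor/n. \tag{1.1}$$
See Davies (1987). Say that the *bias is at most $B$* if
$$B^{-1}\Sigma\preceq C\preceq B\Sigma\quad\text{and}\quad (T-\mu)^T\Sigma^{-1}(T-\mu)\le B. \tag{1.2}$$

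Write $z_i=(1,x_i^T)^T$ and
$$\Gamma(T,C)=\begin{pmatrix}1&T^T\\T&C+TT^T\end{pmatrix},\qquad M=\Gamma(\mu,\Sigma),\qquad r(\theta)^2=\theta^TM\theta .$$
If $B^{-1}M\preceq\Gamma(T,C)\preceq BM$, then (1.2) holds: evaluate the two forms at $\theta=(-v\cdot T,v)$ and $\theta=(-v\cdot\mu,v)$. Let $h=\lfloor(n+p+1)/2\rfloor$, and let $s(\theta)$ be the $h$th smallest of the numbers $|\theta\cdot z_i|$.

The minimum covariance determinant estimator of Rousseeuw (1984) can attain (1.1), but its known exact algorithms take time exponential in $p$. Olive and Hawkins (2005, Theorems 8–10) combine a consistent candidate with a high breakdown candidate built from coordinatewise medians. Their median ball algorithm (MBA) is not affine equivariant, and their regression estimators are not regression equivariant. The successors in Olive (2017) and the deterministic estimator of Hubert, Rousseeuw and Verdonck (2012) also give up exact equivariance.

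A second literature, which includes Diakonikolas et al. (2016) and Diakonikolas, Hopkins, Pensia and Tiegel (2024), obtains dimension free bias in polynomial time for light tailed data and a small outlier fraction. Dalalyan and Minasyan (2022) reach breakdown value $1/2$ for location, with similarity equivariance. Two papers are closest to this one.

- Novikov (2025) estimates the shape of any elliptical distribution from about $p^2$ cases, under an effective rank condition. His error bound is much sharper than (1.2), but the outlier fraction must be below a small constant.
- Ivkov and Kothari (2022) allow any fixed inlier fraction $\alpha$ and return a list of candidates, with an additional Frobenius norm guarantee. Their algorithm is randomized, uses $p^{\mathrm{poly}(1/\alpha)}$ cases, and needs sum of squares certificates of anti-concentration and hypercontractivity.

The estimator below reaches the maximal breakdown value on large samples from a class that needs neither moments nor symmetry. It is told neither the distribution nor the outlier fraction, and the exponent of its running time depends on neither. The main step is a bound on the weight that a relaxed hyperplane can give to a *single* typical case. Since the bound holds case by case, it survives arbitrary rescalings, bounded shifts and adversarial deletions.

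Several ingredients are borrowed. Relaxations with spread out weights and polynomial certificates of anti-concentration are due to Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020). Reducing global correlation is due to Barak, Raghavendra and Steurer (2011). Here it is done by perceptron steps (Novikoff 1962), which keep the degree of the relaxation fixed. Branching deletion comes from Diakonikolas, Kane and Stewart (2018), and alternating relaxation with deletion from Ivkov and Kothari (2022).

The Christoffel bound on an atom is classical, and Li (2026) uses it for robust halfspace learning. The normal approximation is in the spirit of Diaconis and Freedman (1984). The final selection adapts projection estimators (Maronna, Stahel and Yohai 1992; Tyler 1994) and the cross checking of He and Wang (1996) and Olive and Hawkins (2005).

Section 2 builds a list of subsets that contains a good one. Section 3 defines the estimator and states the main theorems. Sections 4 and 5 give examples and conclusions.

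## 2 PROPERTIES OF A RELAXED CONCENTRATION ALGORITHM

**Assumption (E1):** The cases are iid copies of $\mu+\Sigma^{1/2}y$, where $y$ has a spherically symmetric density.

**Assumption (E2):** The clean cases are iid copies of $\mu+Ly$, where $LL^T=\Sigma$ and
$$y=b+\rho Ag,\qquad g\sim N_p(0,I).$$
The vector $b$, scalar $\rho$ and matrix $A$ are random and *may depend on $g$ and on each other in any way*. The matrix $A$ takes at most $q$ values, all with singular values in $[1/q,q]$. There is a function $K:(0,1)\to[1,\infty)$ such that, for every $\eta$,
$$P\big(|b|\le K(\eta),\ 1/K(\eta)\le|\rho|\le K(\eta)\big)\ge1-\eta, \tag{2.1}$$
$$P\big(|a+v\cdot y|\le1/K(\eta)\big)\le\eta\quad\text{whenever } a^2+|v|^2=1. \tag{2.2}$$

Under (E2), $\theta\cdot z=a+v\cdot y$, where $(a,v)$ is linear in $\theta$ and $a^2+|v|^2=r(\theta)^2$. Hyperplanes have probability zero, so the clean sample is almost surely in general position.

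**Remark 1.** The proofs use the following known results.

a) Boucheron, Lugosi and Massart (2013): Over the slabs $\{x:|\theta\cdot z|\le u\}$, the largest difference between empirical frequency and probability has mean $O(\sqrt{p/n})$. It exceeds its mean by $\xi$ with probability at most $e^{-2n\xi^2}$. The standard symmetrization, contraction and bounded difference inequalities are also used.

b) Tropp (2015): Let $\phi_i\in\mathbb R^d$ be iid with $|\phi_i|^2\le\Lambda$ and $E\phi_i\phi_i^T\preceq I$. Then $\sum_{i\le n}\phi_i\phi_i^T\preceq2nI$ except with probability $d(e/4)^{n/\Lambda}$. With independent random signs,
$$E\Big\|\sum\pm\phi_i\phi_i^T\Big\|\le\sqrt{2n\Lambda\log2d}+\Lambda\log2d.$$

c) Szegő (1975, Theorem 1.21.1): A polynomial of degree at most $2m$ that is nonnegative on $[0,B]$ equals $\sigma_0(\tau)+\tau(B-\tau)\sigma_1(\tau)$. Here the $\sigma_j$ are sums of squares and both terms have degree at most $2m$.

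d) The orthonormal Hermite polynomials $h_j$ satisfy $E[h_j(v\cdot g)h_l(v'\cdot g)]=\delta_{jl}(v\cdot v')^j$ for unit vectors $v,v'$. They also satisfy Cramér's inequality $|h_j(t)|\le1.09e^{t^2/4}$.

e) Ben-Tal and Nemirovski (2001, Section 5.2): Let a convex body in $\mathbb R^d$ lie in a known ball of radius $R_1$ and contain a ball of radius $R_0$. Let a convex objective have range at most $R_2$ on it. Given separation and subgradient oracles, the ellipsoid method finds a feasible point within $\xi$ of the minimum in $O(d^2\log(2+R_1R_2/(R_0\xi)))$ steps.

Put $\lambda_0=1$, $\lambda_2=2/3$, $\lambda_4=8/15$ and $\lambda_6=16/35$. For these $k$,
$$\sum_{j=0}^kh_j(t)^2\ge1/\lambda_k,\quad\text{with equality at }t=0. \tag{2.3}$$
Indeed, with $u=t^2$, the excess for $k=2,4,6$ is respectively
$$\frac{u^2}{2},\qquad \frac{u^2[(u-4)^2+14]}{24},\qquad \frac{u^2[(u^2-12u+35)^2+11u^2+350]}{720}.$$

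Until the end of Proposition 4, assume (E2) and fix $k\in\{2,4,6\}$ and $0\le\epsilon\le1/2$ with $1-\epsilon>\lambda_k$. Put $\eta=(1-\epsilon-\lambda_k)/30$ and $K=K(\eta)$. A *constant* depends only on $k,\epsilon,q$ and the function $K(\cdot)$. An event holds *with high probability* if, for some constant $c$, it has probability at least $1-\exp(-n/(cp^k))$ whenever $n\ge cp^k\log p$.

Let $\phi(g)\in\mathbb R^d$ list an orthonormal basis of the polynomials of degree at most $k$ under $N_p(0,I)$. Then $d\le(k+1)p^k$.

**Lemma 1 (See appendix for proof).** There is a constant $K_1$ such that, for each fixed $\xi>0$, the following hold with high probability, where $c$ may also depend on $\xi$.

i) There is a *core* of at least $(1-3\eta)n$ clean cases on which $|b_i|\le K$, $1/K\le|\rho_i|\le K$, and
$$n^{-1}\sum_{\rm core}(\theta\cdot z_i)^4\le K_1r(\theta)^4\quad\text{for all }\theta.$$

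ii) For each $\theta\ne0$, at most $2\eta n$ clean cases satisfy $|\theta\cdot z_i|\le r(\theta)/K$.

iii) For every matrix $W$ of nuclear norm at most one,
$$n^{-1}\sum_i\min\{|\phi(g_i)^TW\phi(g_i)|,1\}\le E|\phi(g)^TW\phi(g)|+\xi .$$

Now let an adversary who has seen the sample replace at most $\epsilon n$ cases. Let $\mathcal H$ be the set of core cases that remain.

**The relaxation.** Let $J$ be a set of cases for which $M_J=n^{-1}\sum_Jz_iz_i^T$ is nonsingular. When working on $J$, choose linear coordinates in which $M_J=I$. Write $\ell_i=\theta\cdot z_i$, so that $n^{-1}\sum_J\ell_i^2=|\theta|^2$. The aim is to find a unit $\theta$ for which the clean $\ell_i$ are small.

Introduce a variable $w_i$ for each $i\in J$, and let $\xi=1/N$ for a positive integer $N$. Let $\mathcal K$ be the convex set of linear functionals $\tilde E$, on polynomials in $(\theta,w)$ of degree at most 60, such that $\tilde E1=1$ and
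$$\tilde EP^2\ge0,\qquad \tilde E[P^2(1-|\theta|^2)]\ge0,\qquad \tilde E[P^2(w_i-w_i^2)]\ge0,$$
$$\tilde E|\theta|^2\ge1/2,\qquad \tilde E[w_i^2\ell_i^{2j}]\le\xi\quad(1\le j\le6).$$
These are required for all $i\in J$ and all polynomials $P$ that the degree permits. Such functionals obey the Cauchy–Schwarz inequality, and variances and covariances under them are defined as usual. Put
$$F=(1,\theta,w/\sqrt n),\qquad X=\tilde EFF^T,\qquad \pi_i=\tilde Ew_i\in[0,1].$$

**The level $N$ search.** Start from evaluation at a unit $\theta$ and $w=0$. Given the current $\tilde E$, define four vectors:

- $f_0$ is the first coordinate vector;
- $f_1$ is a unit vector for which ${\rm Var}(f_1\cdot F)\ge\|{\rm Cov}(F)\|/2$;
- $f_2=(0,0,\mathbf 1)/\sqrt n$;
- $f_3=(0,0,\pi)/\sqrt n$.

For each of the eight matrices
$$Z\in\{\pm f_1f_1^T,\ \pm f_0f_1^T,\ \pm f_0f_2^T,\ \pm f_0f_3^T\},$$
create a successor in $\mathcal K$ whose matrix $X'$ minimizes $\|X'-X-\xi Z\|_F^2$ to within $\xi^4/1000$. Continue for $36N^2$ generations. Every functional met *proposes* the nonzero columns, scaled to unit length, of a Cholesky factor of $\tilde E\theta\theta^T$.

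**Lemma 2 (See appendix for proof).** Suppose that $|\theta^*|=1$ and $(\theta^*\cdot z_i)^2\le\xi$ for all $i$ in a set $G\subset J$. Then the search meets a functional with
$${\rm Cov}(F)\preceq10\xi I\quad\text{and}\quad n^{-1}\sum_G\pi_i\ge(|G|/n)^2-3\xi .$$

The next proposition is the main step. A functional with small covariance gives weight at most about $\lambda_k$ to a typical clean case, unless it describes a direction in which the clean data are thin.

**Proposition 3 (See appendix for proof).** For each $\beta>0$ there are constants $N$ and $\delta>0$, depending also on $\beta$, with the following property. Suppose that the conclusions of Lemma 1 hold with $\xi=1/N$, that $|J\cap\mathcal H|\ge(1-\epsilon-10\eta)n$, and that $r(\theta^*)^2\le\delta$ for some unit $\theta^*$. Then the level $N$ search proposes a $\theta$ with $r(\theta)^2\le\beta$.

**The tree of subsets.** The root is the full data set. At a node $J$, run the level $N$ search for every $N$ with $8^{37N^2}\le n$. If there is no such $N$, the node has no children. Otherwise choose a proposal that minimizes the $\lceil n/3\rceil$th smallest $|\ell_i|$ over $i\in J$, and form two children.

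- The *slab child* omits the $\lceil n/3\rceil$ cases with the smallest $|\ell_i|$.
- The *tail child* omits $\{i\in J:\ell_i^2\ge u\}$, where $u>0$ maximizes $u^2\#\{i\in J:\ell_i^2\ge u\}$.

Discard a child if it has fewer than $n/3$ cases or a singular moment matrix. For each node put $\Gamma_J=(n/|J|)M_J$. This is $\Gamma$ evaluated at the sample mean and covariance matrix of $J$, with divisor $|J|$.

**Proposition 4 (See appendix for proof).** There is a constant $B$ such that, with high probability, every replacement of at most $\epsilon n$ cases produces a tree with a node satisfying $B^{-1}M\preceq\Gamma_J\preceq BM$.

The last proposition gives evidence that the powers of $p$ cannot be lowered. It is a routine use of the moment matching method of Diakonikolas, Kane and Stewart (2017), Mao and Wein (2021) and Diakonikolas, Kane, Ren and Sun (2023), and is included only for comparison.

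**Proposition 5 (See appendix for proof).** Let $k\in\{0,2,4\}$, $1-\lambda_k<\epsilon<1$ and $0<\sigma<1$. Under $P_0$, let the cases be iid $N_p(0,I)$. Under $P_1$, draw a uniform unit vector $v$ and iid cases from $N_p(0,I-(1-\sigma^2)vv^T)$, and then replace each case independently with probability $\epsilon$. The outliers can be chosen so that, if $Dn^{1/(k+2)}=o(p)$, then
$$|E_1f-E_0f|=o\big(\sqrt{{\rm Var}_0f}\big)$$
uniformly over $\sigma$ and nonconstant polynomials $f$ of degree at most $D$ in the data.

An estimator with bias at most $B<1/\sigma$ distinguishes $P_0$ from $P_1$ through the smallest eigenvalue of $C$. Low degree polynomials cannot do so at polynomially smaller sample sizes than $p^2$, $p^4$ and $p^6$ when $\epsilon$ exceeds $0$, $1/3$ and $7/15$, respectively. This is not a lower bound for all algorithms. Jia and Vijayaraghavan (2026) give a related problem for which low degree bounds mislead.

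## 3 IMPROVING THE MBA AND REGRESSION ESTIMATORS

The estimator uses an affine equivariant *pilot* $(T_0,C_0)$, by default the sample mean and covariance matrix. If the data lie in a hyperplane, return the sample mean and covariance matrix. Otherwise take the following steps, breaking all ties by a fixed rule.

1. Find the first $p+1$ affinely independent cases, greedily in index order. Apply the affine map that sends them to $0$ and the coordinate vectors.

2. Build the tree of Section 2 and list all the matrices $\Gamma_J$.

3. Put $v_i=C_0^{-1}(x_i-T_0)$, $\theta_i=(-v_i\cdot T_0,v_i)$ and $\zeta=\Phi^{-1}(3/4)$. Let $\hat c$ be the average of $s(\theta_i)^2/(\zeta^2v_i^TC_0v_i)$ over the nonzero $v_i$. Add $\Gamma_0=\Gamma(T_0,\hat cC_0)$ to the list if it is defined and positive definite.

4. For each ordered pair $(\Gamma,\Gamma')$ in the list, find a $\theta$ at which $\theta^T\Gamma\theta/\theta^T\Gamma'\theta$ is at least half its maximum. Let $\Theta$ be the set of these vectors, and put
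$$\Delta(\Gamma)=\max_{\theta\in\Theta}\max\left\{\frac{\theta^T\Gamma\theta}{s(\theta)^2},\frac{s(\theta)^2}{\theta^T\Gamma\theta}\right\}.$$

5. Select $\Gamma_0$ if it is listed and $\Delta(\Gamma_0)\le10$. Otherwise select a minimizer of $\Delta$. Return the corresponding $(T,C)$ in the original coordinates.

Cost is measured in arithmetic operations, comparisons and square roots on real numbers.

**Theorem 6 (See appendix for proof).** The estimator is deterministic and affine equivariant. Apart from one evaluation of the pilot, it costs $O(n^{c_0})$ operations on every data set, where $c_0$ is an absolute constant.

i) Assume (E2). Let $(k,\epsilon_k)$ be $(2,1/3)$, $(4,7/15)$ or $(6,1/2)$, and let $0\le\epsilon<\epsilon_k$. There are $B$ and $c$, depending only on $\epsilon$, $q$ and $K(\cdot)$, with the following property. If $n\ge cp^k\log p$, then with probability at least $1-\exp(-n/(cp^k))$ the bias is at most $B$ under every replacement of at most $\epsilon n$ cases.

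ii) Assume (E2). There is a $c$, depending only on $q$ and $K(\cdot)$, with the following property. If $n\ge cp^6\log p$, then with probability at least $1-\exp(-n/(cp^6))$ the breakdown value at the sample equals the upper bound (1.1).

iii) Assume (E1), with $p$ fixed. Suppose that the pilot is $\sqrt n$ consistent for $\mu$ and a positive multiple of $\Sigma$. Then $(T,C)=(T_0,\hat cC_0)$ with probability tending to one. This estimator is $\sqrt n$ consistent for $\mu$ and a positive multiple of $\Sigma$, and the multiple is one for $N_p(\mu,\Sigma)$.

The default pilot meets the condition in iii) when fourth moments exist. At the normal model it makes the location and shape estimates equal to the maximum likelihood estimates with probability tending to one.

Part ii) concerns typical samples, whereas the MBA result concerns every data set in general position. One more candidate recovers that guarantee, at the price of affine equivariance.

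**Theorem 7 (See appendix for proof).** In the original coordinates, let $T_M$ be the coordinatewise median and let $d_M$ be the $h$th smallest of the distances $|x_i-T_M|$. If $d_M>0$, add $\Gamma(T_M,d_M^2I)$ to the list. The resulting estimator has breakdown value at least (1.1) at every data set in general position. It retains the cost bound and parts i) and iii) of Theorem 6.

For regression, write $x=(u^T,Y)^T$ with $Y=\beta_0+\beta\cdot u+e$. For coefficients $\gamma=(\gamma_0,\gamma_1)$, put $\theta(\gamma)=(-\gamma_0,-\gamma_1,1)$. Let $\tilde\gamma$ minimize $\theta(\gamma)^T\Gamma(T,C)\theta(\gamma)$, with $(T,C)$ from Theorem 6. Let $(\hat\beta_0,\hat\beta)$ be the least squares fit $\gamma_{LS}$ if $s(\theta(\gamma_{LS}))\le2s(\theta(\tilde\gamma))$, and let it be $\tilde\gamma$ otherwise. This last comparison follows Olive and Hawkins (2005, Theorem 10) and Olive (2017).

**Theorem 8 (See appendix for proof).** On designs of full rank this estimator is regression, scale and affine equivariant, and it obeys the cost bound of Theorem 6.

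i) Suppose that $(u,e)$ satisfies (E2) with center $(\mu_u,0)$ and dispersion ${\rm diag}(\Sigma_u,\sigma^2)$. Under the conditions and with the probability in Theorem 6i,
$$[\hat\beta_0-\beta_0+(\hat\beta-\beta)\cdot\mu_u]^2+(\hat\beta-\beta)^T\Sigma_u(\hat\beta-\beta)\le B'\sigma^2,$$
where $B'$ depends only on $\epsilon$, $q$ and $K(\cdot)$. Under the conditions and with the probability in Theorem 6ii, the breakdown value is at least (1.1).

ii) Let $p$ be fixed and the cases be iid. Suppose that $e$ is independent of $u$ and has a unimodal density symmetric about zero, and that least squares is consistent. Then the estimator equals least squares with probability tending to one.

## 4 EXAMPLES

Given (2.1), condition (2.2) holds for a suitable $K(\cdot)$ as soon as $P(|v\cdot y-a|\le t)\to0$ as $t\to0$, uniformly over unit $v$ and real $a$. To see this, let $a^2+|v|^2=1$. If $|v|\ge\sqrt t$, divide by $|v|$. If not, then $|a|$ is close to one while $v\cdot y$ is small in probability. In the first four examples, $q$ and $K(\cdot)$ can be chosen free of $p$.

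*Elliptical distributions.* Let $y=\sqrt p\,Rg/|g|$, with $R>0$ independent of $g$ and with the laws of $R$ tight in $(0,\infty)$ as $p$ varies. Take $b=0$, $A=I$ and $\rho=\sqrt pR/|g|$. For $p\ge3$, a coordinate of $\sqrt p\,g/|g|$ has a density bounded by an absolute constant, and for $p=2$ it has a continuous law. This covers the normal, multivariate $t$ and Cauchy distributions, and the uniform distribution on an ellipsoid.

*Skewed distributions.* Multiply such a $y$ by a random sign that depends on $y$. Only the sign of $\rho$ changes, and the small ball probability at most doubles. This covers the skew-symmetric laws of Azzalini and Capitanio (2003) built from the distributions above.

*Mixtures.* Mix a bounded number of these distributions, with centers at bounded Mahalanobis distance and dispersion matrices within bounded factors of each other. The component label determines $b$ and $A$.

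*Regression.* Let the standardized predictors be as in the first example. Let $e/\sigma$ be tight, with a uniformly bounded conditional density given the predictors. The errors may be skewed, heteroscedastic and without a mean. Append an independent coordinate $g_p$ to $g$, and take $b=(0,e/\sigma-\rho g_p)$. For the small ball bound, condition on the predictors if $|v_p|\ge\sqrt t$. Otherwise use their own small ball bound and the tightness of $e/\sigma$.

*Fixed dimension.* Every distribution with a density satisfies (E2), with $\rho=1$, $A=I$ and $b=y-g$. Here $K(\cdot)$ depends on the distribution.

## 5 APPLICATIONS AND CONCLUSIONS

On large samples from (E2), polynomial time is compatible with affine equivariance, maximal breakdown and dimension free bias. Theorem 6 gives a polynomial time start for two stage procedures that assume an equivariant high breakdown initial estimator. Theorem 7 adds a bias bound, uniform in $\Sigma$, to the kind of guarantee given for the MBA estimator.

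The result is theoretical, and the MBA estimator is far cheaper. The bound $B$ is a large constant that is not shown to approach one as $\epsilon\to0$. The estimator can depend on the order of the cases, although the theorems hold for every order. It remains open here whether a practical algorithm has the same properties.

## APPENDIX: MATHEMATICAL PROOFS

**Proof of Lemma 1.** Since $E|\phi|^2=d$, the Markov and Hoeffding inequalities show that, with high probability, all but $\eta n$ cases have $|\phi(g_i)|^2\le2d/\eta$. Likewise, all but $2\eta n$ cases satisfy the bounds in (2.1). Let the core consist of the cases that meet both requirements.

Apply Remark 1b to the truncated vectors $\phi(g_i)$. Since $(v\cdot g)^2$ has degree at most $k$, this gives $n^{-1}\sum_{\rm core}(v\cdot g_i)^4\le6|v|^4$ for all $v$. Now $\theta\cdot z_i=a+v\cdot b_i+\rho_i(A_i^Tv)\cdot g_i$. Summing over the values of $A$ proves i) with $K_1=8(1+K^2)^2+48q^5K^4$. Part ii) follows from (2.2) and Remark 1a.

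For iii), replace $\phi$ by zero when $|\phi|^2>\Lambda=4d/\xi$. With high probability this affects at most $\xi n/2$ cases. The function $\min\{|\cdot|,1\}$ is 1-Lipschitz, and the nuclear norm is dual to the operator norm. By symmetrization and contraction, the expected supremum over $W$ of the centered truncated average is at most $4n^{-1}E\|\sum\pm\phi_i\phi_i^T\|$. By Remark 1b this is at most $\xi/4$ when $c$ is large. The bounded difference inequality controls the remaining $\xi/4$. QED

**Proof of Lemma 2.** Evaluation at $(\theta^*,1_G)$ belongs to $\mathcal K$. Call its matrix $X^*$. The matrices $X$ arising from $\mathcal K$ are positive semidefinite with trace at most 3, so $\|X-X^*\|_F^2\le18$.

Suppose that $\langle Z,X^*-X\rangle>\xi$ for one of the eight matrices. Since $\|Z\|_F\le1$,
$$\|X+\xi Z-X^*\|_F^2<\|X-X^*\|_F^2-\xi^2 .$$
Exact projection onto the convex set of feasible matrices does not increase the distance to $X^*$. The approximate minimizer is within $\xi^2/\sqrt{1000}$ of the exact projection. Hence this successor reduces the squared distance by more than $\xi^2/2$.

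This cannot happen $36N^2$ times in a row, so some functional has $|\langle Z,X-X^*\rangle|\le\xi$ for all eight $Z$. The two tests involving $f_1$ give ${\rm Var}(f_1\cdot F)\le\xi+2\sqrt3\xi\le5\xi$, so ${\rm Cov}(F)\preceq10\xi I$. The tests involving $f_3$ and $f_2$ give
$$n^{-1}\sum_G\pi_i\ge n^{-1}\sum_J\pi_i^2-\xi\ge\Big(n^{-1}\sum_J\pi_i\Big)^2-\xi\ge(|G|/n)^2-3\xi.$$
QED

**Proof of Proposition 3.** Constants hidden by $O(\cdot)$ do not depend on $\xi$, $n$ or $p$. All polynomials to which $\tilde E$ is applied have degree at most 60.

*Step 1: a functional.* We have $|J\cap\mathcal H|>0.45n$ and $2\eta<0.05$. By Lemma 1ii, at least $n/3$ cases of $J$ have $|\ell_i|>r(\theta)/K$. Hence
$$r(\theta)^2\le3K^2|\theta|^2. \tag{A.1}$$
Put $\delta=\xi(\eta/K_1)^{1/2}$ and $G=\{i\in J\cap\mathcal H:(\theta^*\cdot z_i)^2\le\xi\}$. By Lemma 1i,
$$\alpha:=|G|/n\ge1-\epsilon-11\eta=\lambda_k+19\eta.$$
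Take $\tilde E$ from Lemma 2. Put $\theta_0=\tilde E\theta$, so that $|\theta_0|\le1$. Let $(a',v')$ be the image of $\theta-\theta_0$ under the map $\theta\mapsto(a,v)$.

Let $\tau$ be any positive semidefinite quadratic form in $\theta-\theta_0$ that is at most $(B/4)|\theta-\theta_0|^2$. Since
$$4-|\theta-\theta_0|^2=|\theta+\theta_0|^2+2(1-|\theta_0|^2)+2(1-|\theta|^2),$$
the polynomial $B-\tau$ is a sum of squares plus a nonnegative multiple of $1-|\theta|^2$. Remark 1c then gives, whenever the degree permits,
$$\tilde E[P(\tau)\Pi^2]\ge0\quad\text{for all polynomials }\Pi\text{ and all }P\ge0\text{ on }[0,B]. \tag{A.2}$$

Fix one of the values of $A$, and consider the cases of $G$ with $A_i=A$. Put
$$V=A^Tv',\qquad\tau=|V|^2,\qquad t_i=-\theta_0\cdot z_i/\rho_i,\qquad e_i=a'+v'\cdot b_i .$$
Then
$$d_i:=V\cdot g_i-t_i=(\ell_i-e_i)/\rho_i. \tag{A.3}$$
By (A.1), fact (A.2) applies to both $\tau$ and $e_i^2$ with $B=O(1)$. By Lemma 2, $\|\tilde EVV^T\|=O(\xi)$ and $\tilde Ee_i^2=O(\xi)$. By Lemma 1i, $|t_i|=O(1)$ for all but $\eta n$ cases of $G$ in total. Set those cases aside.

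*Step 2: a test polynomial.* The function $H_j(x,\tau)=\tau^{j/2}h_j(x/\sqrt\tau)$ is a polynomial in $x$ and $\tau$. Define
$$Q_t(x,\tau)=\sum_{j=0}^k\tau^{k-j}H_j(t,\tau)H_j(x,\tau),\qquad\kappa_t(\tau)=Q_t(t,\tau).$$
The polynomial $\kappa_t(\tau)$ is homogeneous of degree $k$ in $(t^2,\tau)$, and is positive on the nonnegative quadrant away from the origin. Together with (2.3), this gives an absolute $c_1>0$ such that
$$\tau^k\le\lambda_k\kappa_t(\tau)\quad\text{and}\quad\kappa_t(\tau)\ge c_1(t^2+\tau)^k\qquad(\tau\ge0). \tag{A.4}$$
By orthogonality, the mean of $Q_t^2$ for $x\sim N(0,\tau)$ is $\tau^k\kappa_t$. Expanding in the $H_j$ therefore gives
$$Q_t^2=\tau^k\kappa_t+\sum\gamma_{jlm}\,t^m\tau^lH_j(x,\tau). \tag{A.5}$$
The sum is over $1\le j\le2k$ and $m+2l+j=4k$, and the coefficients depend only on $k$.

Write $Q_i=Q_{t_i}(V\cdot g_i,\tau)$ and $\kappa_i=\kappa_{t_i}(\tau)$. From $\tilde E(Q_i-w_i\kappa_i)^2\ge0$ and $\tilde E[\kappa_i^2(w_i-w_i^2)]\ge0$,
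$$\tilde E[w_i\kappa_i^2]\le\tilde EQ_i^2-2\tilde E[w_i\kappa_i(Q_i-\kappa_i)]. \tag{A.6}$$
The next three steps estimate the three terms.

*Step 3: the last term.* Expansion about $t_i$ gives $Q_i-\kappa_i=\sum_{j=1}^kP_j(t_i,\tau)d_i^j$ for fixed polynomials $P_j$. By Cauchy–Schwarz and (A.2),
$$\tilde E[w_i^2(Q_i-\kappa_i)^2]=O\Big(\sum_{j=1}^k\tilde E[w_i^2d_i^{2j}]\Big).$$
A nonnegative binary form is a sum of squares. So by (A.3), the $j$th summand is $O(\tilde E[w_i^2\ell_i^{2j}]+\tilde E[w_i^2e_i^{2j}])$. The first of these is at most $\xi$.

Since $1-w_i^2=(1-w_i)^2+2(w_i-w_i^2)$, the second is at most $\tilde Ee_i^{2j}$. By (A.2) this is $O(\tilde Ee_i^2)=O(\xi)$. Also $\tilde E\kappa_i^2=O(1)$, so the last term of (A.6) is $O(\xi^{1/2})$.

*Step 4: the left side.* For $l\le2k$, Cauchy–Schwarz and ${\rm Cov}(F)\preceq10\xi I$ give
$$n^{-1}\sum_{i\in J}{\rm Cov}(w_i,\tau^l)^2\le10\xi\,\tilde E\tau^{2l}=O(\xi).$$
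Now $\kappa_i^2$ is a combination of these powers of $\tau$ with bounded coefficients. Hence, outside $O(\xi^{1/4}n)$ cases,
$$\tilde E[w_i\kappa_i^2]=\pi_i\tilde E\kappa_i^2+O(\xi^{1/4}).$$

*Step 5: the middle term.* For each pair $(j,l)$ in (A.5), let $f(g)=\tilde E[\tau^lH_j(V\cdot g,\tau)]$. Remark 1d and linearity give
$$Ef(g)^2=\|\tilde E[\tau^lV^{\otimes j}]\|_F^2.$$
For any polynomial $P$, Cauchy–Schwarz gives $|\tilde E[VP]|^2\le\|\tilde EVV^T\|\,\tilde EP^2$. Apply this with $P$ running over the entries of $\tau^lV^{\otimes(j-1)}$, and add. The result is
$$Ef(g)^2\le\|\tilde EVV^T\|\,\tilde E\tau^{2l+j-1}=O(\xi).$$

Next, $f=\phi^TW\phi$ for a matrix $W$ of nuclear norm $O(1)$. Indeed, $f$ is a fixed linear combination of terms $\tilde E[\tau^{l'}(V\cdot g)^{m_1}(V\cdot g)^{m_2}]$, with $m_1,m_2\le k$ and $2l'+m_1+m_2\le4k$. Write $(V\cdot g)^m=U_m(V)\cdot\phi(g)$, where $|U_m|^2=(2m-1)!!\,\tau^m$. Such a term has matrix $\tilde E[\tau^{l'}U_{m_1}U_{m_2}^T]$. Its inner product with any orthogonal matrix is at most
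$$\big(\tilde E[\tau^{2l'}|U_{m_1}|^2]\;\tilde E|U_{m_2}|^2\big)^{1/2}=O(1),$$
which bounds its nuclear norm.

Lemma 1iii and Markov's inequality now show that $f(g_i)=O(\xi^{1/4})$ outside $O(\xi^{1/4}n)$ cases. For the other cases, (A.5), (A.4) and (A.2) give
$$\tilde EQ_i^2=\tilde E[\tau^k\kappa_i]+O(\xi^{1/4})\le\lambda_k\tilde E\kappa_i^2+O(\xi^{1/4}).$$

*Step 6: conclusion.* Substitute into (A.6), and repeat for each of the at most $q$ values of $A$. For all but $(\eta+O(\xi^{1/4}))n$ cases of $G$,
$$(\pi_i-\lambda_k)\tilde E\kappa_i^2\le O(\xi^{1/4}). \tag{A.7}$$
Moreover $\tilde E\kappa_i^2\ge c_1^2(t_i^2+\tilde E\tau)^{2k}$. This follows from (A.4) and (A.2), since the convex function $(t_i^2+\tau)^{2k}$ lies above its tangent at $\tilde E\tau$.

Suppose that $\tilde Er(\theta)^2\ge\beta/2$. We have
$$\tilde Er(\theta)^2=r(\theta_0)^2+\tilde Ea'^2+\tilde E|v'|^2,\qquad\tilde Ea'^2=O(\xi).$$
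For small $\xi$, one of two things therefore holds.

- $\tilde E|v'|^2\ge\beta/6$. Then $\tilde E\tau\ge\beta/(6q^2)$ for every value of $A$.
- $r(\theta_0)^2\ge\beta/6$. Then Lemma 1ii gives $t_i^2\ge\beta/(6K^4)$ for all but $2\eta n$ cases of $G$.

In either event, (A.7) yields $\pi_i\le\lambda_k+O(\xi^{1/4})$ for all but $(3\eta+O(\xi^{1/4}))n$ cases of $G$. The constants now depend on $\beta$ as well. Since $\pi_i\le1$, Lemma 2 gives
$$\alpha(\alpha-\lambda_k)\le3\eta+O(\xi^{1/4}).$$
The left side is at least $0.45\cdot19\eta>8\eta$. This is a contradiction once $N$ is a large enough constant.

Hence $\tilde Er(\theta)^2<\beta/2\le\beta\tilde E|\theta|^2$. The two quantities $\tilde Er(\theta)^2$ and $\tilde E|\theta|^2$ are the sums of $r(\cdot)^2$ and $|\cdot|^2$ over the columns of the Cholesky factor. So one proposal has $r(\theta)^2\le\beta$. QED

**Proof of Proposition 4.** Put $\beta_1=(\eta/(4K_1))^{1/2}$. Choose $\beta>0$ with $K_1K^4\beta^2/\beta_1^2\le0.1$, and take $N$ and $\delta$ from Proposition 3. Work on the event of Lemma 1 with $\xi=1/N$, and take $c$ so large that $8^{37N^2}\le n$.

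We follow a path from the root along which $|J\cap\mathcal H|\ge(1-\epsilon-10\eta)n$. Stop if $r(\theta)^2>\delta$ for all unit $\theta$. Otherwise some proposal has $r(\theta)^2\le\beta$. For that proposal, Lemma 1i shows that at most $0.1n$ cases of $\mathcal H$ have $|\ell_i|>\sqrt{\beta_1}/K$. Thus the proposal actually chosen also has at least $\lceil n/3\rceil$ cases of $J$ with $|\ell_i|\le\sqrt{\beta_1}/K$. Call it $\theta$.

If $r(\theta)^2>\beta_1$, move to the slab child. By Lemma 1ii this loses at most $2\eta n$ cases of $\mathcal H$. There can be at most three such moves.

If $r(\theta)^2\le\beta_1$, move to the tail child. Let $\omega=n^{-1}\max_uu^2\#\{i\in J:\ell_i^2\ge u\}$. Then
$$1=n^{-1}\sum_J\ell_i^2\le\int_0^\infty\min\{1,\omega/u^2\}\,du=2\sqrt\omega .$$
So at least $n/(4u^2)$ cases are deleted at the maximizing $u$. By Lemma 1i, at most $K_1\beta_1^2n/u^2=\eta n/(4u^2)$ of them lie in $\mathcal H$. All tail moves together therefore lose at most $\eta n$ cases of $\mathcal H$.

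Since $|\mathcal H|\ge(1-\epsilon-3\eta)n$, the required bound on $|J\cap\mathcal H|$ persists. By Lemma 1ii, no set on the path is discarded. The sets shrink strictly, so the path stops. At its last node, (A.1) and the stopping rule give $\delta M_J\preceq M\preceq3K^2M_J$. Finally, $1\le n/|J|\le3$. QED

**Proof of Proposition 5.** Let $Z$ be standard normal. By (2.3) and $h_{k+1}(0)=0$, every polynomial $P$ of degree at most $k+1$ satisfies $P(0)^2\le EP(Z)^2/\lambda_k$. So the functional $P\mapsto EP(Z)-(1-\epsilon)P(0)$ is positive on nonzero squares of degree at most $2k+2$.

By the truncated moment theorem (Akhiezer 1965, Chapter 1), a finitely supported positive measure represents this functional through that degree. Symmetrize the measure and add mass $1-\epsilon$ at zero. The result is the law of a variable $Y$ whose first $2k+3$ moments are standard normal.

To each clean case add $\sqrt{1-\sigma^2}\,Yv$, using independent copies of $Y$. This is a contamination of the stated kind. The component along $v$ has Hermite moments $a_j=(1-\sigma^2)^{j/2}Eh_j(Y)$. They vanish for $1\le j<m=2k+4$. By Cramér's inequality, $a_j^2\le c_2$ for a constant $c_2\ge1$.

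Let $v'$ be an independent copy of $v$. Expansion in Hermite polynomials gives
$$\sup_f\frac{(E_1f-E_0f)^2}{{\rm Var}_0f}=\sum_{\nu\in\mathbb N^n,\ 1\le|\nu|\le D}E(v\cdot v')^{|\nu|}\prod_ia_{\nu_i}^2 .$$
Here $E(v\cdot v')^j\le(j/p)^{j/2}$. At most $2^jn^{j/m}$ indices with $|\nu|=j$ contribute, and each has at most $j/m$ nonzero entries. The sum is therefore at most
$$\sum_{j\ge m}\big[2(c_2n)^{1/m}\sqrt{D/p}\big]^j=o(1).$$
QED

**Proof of Theorem 6.** The data produced by Step 1 are unchanged by affine maps of the input. This proves equivariance.

*Cost.* A path to a node has at most $n$ steps, of which at most two are slab steps. So there are $O(n^3)$ nodes. Each node runs $O(\log n)$ searches, and each search meets at most $n$ functionals.

The set $\mathcal K$ has dimension $n^{O(1)}$. Its elements take values in $[-1,1]$ on monomials, and Cholesky elimination provides a separation oracle. It also contains a ball of radius $n^{-O(1)}$ within the hyperplane $\tilde E1=1$. For the center, use expectation under the following product measure. Let $\theta$ be uniform on a cube of side $1/(100p)$ centered at a point of squared length $3/4$, and let the $w_i$ be independent and uniform on $[n^{-4}/2,n^{-4}]$. Since $|z_i|^2\le n$, $1/\xi\le n$ and the degree is fixed, all constraints hold with inverse polynomial slack.

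Thus Remark 1e applies. The approximate leading eigenvectors in the search and in Step 4 are found by $O(\log n)$ power iterations from each coordinate vector.

*Selection.* Suppose that a listed matrix $\Gamma_*$ satisfies
$$B_1^{-1}s(\theta)^2\le\theta^T\Gamma_*\theta\le B_1s(\theta)^2\quad\text{for all }\theta,$$
with $B_1\ge10$. The selected matrix $\Gamma$ then has $\Delta(\Gamma)\le B_1$. Using the vectors of $\Theta$ that belong to the pairs $(\Gamma,\Gamma_*)$ and $(\Gamma_*,\Gamma)$ gives
$$(2B_1^2)^{-1}\Gamma_*\preceq\Gamma\preceq2B_1^2\Gamma_* . \tag{A.8}$$

i) Put $\eta'=(1/2-\epsilon)/4$. At least $h-\epsilon n\ge4\eta'n$ clean cases have $|\theta\cdot z_i|\le s(\theta)$. By (2.2) and Remark 1a, with high probability $s(\theta)\ge r(\theta)/K(\eta')$ for all $\theta$.

By (2.1) and Chebyshev's inequality for each value of $A$, there is a constant $K_2$ with $P(|\theta\cdot z|>K_2r(\theta))\le2\eta'$. So with high probability, for every $\theta$, at least $(1-\epsilon-3\eta')n\ge h$ remaining clean cases have $|\theta\cdot z_i|\le K_2r(\theta)$. Hence $s(\theta)\le K_2r(\theta)$.

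Thus $s$ and $r$ agree up to constant factors. Proposition 4 supplies $\Gamma_*$, and (A.8) shows that $\Gamma$ and $M$ agree up to constant factors. This gives (1.2).

ii) Replace $m\le\lfloor(n-p-1)/2\rfloor$ cases. Then $n-m\ge h$, so $s(\theta)$ is at most the largest clean $|\theta\cdot z_i|$. Also $h-m\ge p+1$, so $p+1$ clean cases have $|\theta\cdot z_i|\le s(\theta)$. By general position, in the original coordinates,
$$c_3|\theta|\le s(\theta)\le c_4|\theta|, \tag{A.9}$$
where $c_3,c_4>0$ depend only on the clean sample.

Apply Proposition 4 with $k=6$ and $\epsilon=1/2$, which is allowed because $1/2>16/35$. By (A.8), both $\Gamma$ and $\Gamma^{-1}$ are bounded uniformly over the replacements. Hence so are $T$, $C$ and $C^{-1}$. The breakdown value is therefore at least (1.1), and Davies' bound gives equality.

iii) The first coordinate $y_1$ is the product of the radius and an independent coordinate of a uniform unit vector. So $|y_1|$ has a density that is locally bounded below at each point between zero and the essential supremum of the radius. Rescale $\Sigma$ so that the median of $|y_1|$ is $\zeta$. No rescaling is needed for $N_p(\mu,\Sigma)$.

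The vectors $\theta_i$ of Step 3 have $|a|/|v|=O_P(n^{-1/2})$, uniformly in $i$. Remark 1a and the density bound give
$$s(\theta_i)^2=\zeta^2\,v_i^T\Sigma v_i\,(1+O_P(n^{-1/2}))$$
uniformly. Hence $\hat cC_0=\Sigma+O_P(n^{-1/2})$, and $\Gamma_0\to M$ in probability.

Now let $a^2+|v|^2=1$ and fix a small $\omega>0$. The variable $\theta\cdot z$ is distributed as $a+|v|y_1$.

- Its absolute value is at most $|a|+(\zeta+\omega)|v|$ with probability at least $P(|y_1|\le\zeta+\omega)>1/2$.
- Its absolute value is below $(\zeta-\omega)|v|-|a|$ with probability at most $P(|y_1|<\zeta-\omega)<1/2$.
- Its absolute value is below $|a|-\omega|v|$ with probability at most $P(y_1<-\omega)<1/2$.

By Remark 1a, uniformly in $\theta$,
$$\max\{|a|,\ \zeta|v|-|a|\}-o_P(1)\le s(\theta)\le|a|+\zeta|v|+o_P(1).$$
The square of the maximum is at least $(1+4/\zeta^2)^{-1}>1/9.8$, and $(|a|+\zeta|v|)^2\le1+\zeta^2<2$. So $\Delta(\Gamma_0)\le10$ with probability tending to one. QED

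**Proof of Theorem 7.** Let the clean data be in general position, and replace at most $\lfloor(n-p-1)/2\rfloor$ cases. Then (A.9) holds, and so the contaminated data do not lie in a hyperplane.

The median $T_M$ stays bounded because most cases are clean. The radius $d_M$ is bounded above because at least $h$ cases are clean. It is bounded away from zero because the ball of radius $d_M$ about $T_M$ contains two distinct clean cases. Thus (A.8) applies with $\Gamma_*=\Gamma(T_M,d_M^2I)$. The proofs of Theorem 6i and 6iii are unaffected by adding a candidate. QED

**Proof of Theorem 8.** Regression, scale and predictor transformations are affine maps of $x$, and they multiply all residuals by a common factor. Equivariance follows from Theorem 6.

i) The vector $x$ is an affine image of $(u,e)$, so it satisfies (E2), and
$$r(\theta(\gamma))^2=\sigma^2+[\gamma_0-\beta_0+(\gamma_1-\beta)\cdot\mu_u]^2+(\gamma_1-\beta)^T\Sigma_u(\gamma_1-\beta).$$
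Since $\Gamma$ and $M$ agree up to constant factors, the minimizer $\tilde\gamma$ has $r(\theta(\tilde\gamma))=O(\sigma)$. Since $s$ and $r$ agree up to constant factors, the same holds for $\gamma_{LS}$ whenever it is selected. For the breakdown claim, use (A.9) and the bounds on $\Gamma$ and $\Gamma^{-1}$ in the same way.

ii) Let $m_e>0$ be the median of $|e|$, which is unique. Symmetry, unimodality and independence give $P(|\theta(\gamma)\cdot z|\le t)\le P(|e|\le t)$ for all $\gamma$ and $t$. By Remark 1a, $\inf_\gamma s(\theta(\gamma))\ge m_e-o_P(1)$. Consistency gives $s(\theta(\gamma_{LS}))\le m_e+o_P(1)$. So least squares is selected with probability tending to one. QED

## 6 References

Akhiezer, N.I. (1965), *The Classical Moment Problem*, Edinburgh: Oliver and Boyd.

Azzalini, A., and Capitanio, A. (2003), "Distributions Generated by Perturbation of Symmetry with Emphasis on a Multivariate Skew t-Distribution," *Journal of the Royal Statistical Society, B*, 65, 367-389.

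Barak, B., Raghavendra, P., and Steurer, D. (2011), "Rounding Semidefinite Programming Hierarchies via Global Correlation," *Proceedings of FOCS*.

Ben-Tal, A., and Nemirovski, A. (2001), *Lectures on Modern Convex Optimization*, Philadelphia: SIAM.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Dalalyan, A.S., and Minasyan, A. (2022), "All-in-One Robust Estimator of the Gaussian Mean," *The Annals of Statistics*, 50, 1193-1219.

Davies, P.L. (1987), "Asymptotic Behaviour of S-Estimates of Multivariate Location Parameters and Dispersion Matrices," *The Annals of Statistics*, 15, 1269-1292.

Diaconis, P., and Freedman, D. (1984), "Asymptotics of Graphical Projection Pursuit," *The Annals of Statistics*, 12, 793-815.

Diakonikolas, I., Hopkins, S.B., Pensia, A., and Tiegel, S. (2024), "SoS Certificates for Sparse Singular Values and Their Applications," arXiv:2412.21203.

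Diakonikolas, I., Kamath, G., Kane, D.M., Li, J., Moitra, A., and Stewart, A. (2016), "Robust Estimators in High Dimensions without the Computational Intractability," *Proceedings of FOCS*.

Diakonikolas, I., Kane, D.M., Ren, L., and Sun, Y. (2023), "SQ Lower Bounds for Non-Gaussian Component Analysis with Weaker Assumptions," *Proceedings of NeurIPS*, arXiv:2403.04744.

Diakonikolas, I., Kane, D.M., and Stewart, A. (2017), "Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures," *Proceedings of FOCS*.

Diakonikolas, I., Kane, D.M., and Stewart, A. (2018), "List-Decodable Robust Mean Estimation and Learning Mixtures of Spherical Gaussians," *Proceedings of STOC*.

He, X., and Wang, G. (1996), "Cross-Checking Using the Minimum Volume Ellipsoid Estimator," *Statistica Sinica*, 6, 367-374.

Hubert, M., Rousseeuw, P.J., and Verdonck, T. (2012), "A Deterministic Algorithm for Robust Location and Scatter," *Journal of Computational and Graphical Statistics*, 21, 618-637.

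Ivkov, M., and Kothari, P.K. (2022), "List-Decodable Covariance Estimation," *Proceedings of STOC*, arXiv:2206.10942.

Jia, H., and Vijayaraghavan, A. (2026), "Low-Degree Method Fails to Predict Robust Subspace Recovery," arXiv:2603.02594.

Karmalkar, S., Klivans, A., and Kothari, P.K. (2019), "List-Decodable Linear Regression," *Proceedings of NeurIPS*.

Li, X. (2026), "The Christoffel Degree of Robust Halfspace Learning: Sum-of-Squares Barriers and Margin Tradeoffs," arXiv:2606.17215.

Mao, C., and Wein, A.S. (2021), "Optimal Spectral Recovery of a Planted Vector in a Subspace," arXiv:2105.15081.

Maronna, R.A., Stahel, W.A., and Yohai, V.J. (1992), "Bias-Robust Estimators of Multivariate Scatter Based on Projections," *Journal of Multivariate Analysis*, 42, 141-161.

Novikoff, A.B. (1962), "On Convergence Proofs on Perceptrons," *Symposium on the Mathematical Theory of Automata*, 12, 615-622.

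Novikov, G. (2025), "Nearly Optimal Robust Covariance and Scatter Matrix Estimation Beyond Gaussians," arXiv:2502.06564.

Olive, D.J. (2017), *Robust Multivariate Analysis*, Cham: Springer.

Olive, D.J., and Hawkins, D.M. (2005), "Robustifying Robust Estimators," preprint.

Raghavendra, P., and Yau, M. (2020), "List Decodable Learning via Sum of Squares," *Proceedings of SODA*.

Rousseeuw, P.J. (1984), "Least Median of Squares Regression," *Journal of the American Statistical Association*, 79, 871-880.

Szegő, G. (1975), *Orthogonal Polynomials*, 4th ed., Providence: American Mathematical Society.

Tropp, J.A. (2015), "An Introduction to Matrix Concentration Inequalities," *Foundations and Trends in Machine Learning*, 8, 1-230.

Tyler, D.E. (1994), "Finite Sample Breakdown Points of Projection Based Multivariate Location and Scatter Statistics," *The Annals of Statistics*, 22, 1024-1044.
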